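\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{examp}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE Sharp deviation exponents for random-weight sequential Monte Carlo with heavy-tailed intermediate weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the final estimate of a random-weight sequential Monte Carlo method with a fixed number $T$ of steps and multinomial resampling.
We assume $p$-th moments for the terms of the asymptotic variance formula, evaluated at the modulus of the centred test function, and $r$-th moments for the corresponding terms of the intermediate normalising constants ($L\log L$ if $r=1$).
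For $p>1$ and $r\le p\le (T+1)r$, we show that the worst-case probability of an error of fixed size decays in the number of particles with the exact exponent $Tr(p-1)/((T-1)p+r)$.
For independent runs of increasing size, the assumptions guarantee almost sure convergence if and only if $p\ge2$ and $(T+1)/p+(T-1)/r\le T$.
Thus as many as $T+1$ moments can be needed, and a bounded estimator can satisfy the central limit theorem without converging almost surely.
For unnormalised two-step estimates of non-negative functions, we give a necessary and sufficient condition for each individual model. It contains a moment of order $3/2$ of the product of the weights.
\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) methods carry a population of $H$ particles through a sequence of distributions $\pi_0,\dots,\pi_T$ by weighting and resampling \cite{delmoral,cappe}.
When the weights cannot be computed, positive unbiased estimates can be used in their place \cite{fearnhead}.
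Rohrbach and Jack \cite{rj} analysed this random-weight method with a view to statistical physics, where $T$ is small and only $\pi_T$ is of interest.
They observed that resampling removes products of random weights from the asymptotic variance.
They also showed that, if the runs for different $H$ are independent, convergence in probability does not imply almost sure (a.s.) convergence.

Their counterexample is an average of independent variables of infinite variance. Their positive result on a.s.\ convergence assumes uniformly bounded conditional moments of order $2+\delta$.
This suggests that a finite asymptotic variance might be enough, as it is for independent samples \cite{hsu}.
The suggestion is attractive because the asymptotic variance at step $T$ can be finite even if the intermediate weights are heavy-tailed: a large weight at one step may be compensated by a small weight later.

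We show that the suggestion is false for every $T\ge2$, and we determine what replaces it.
Our assumptions, stated in Section~\ref{sec:notation}, have two parameters. The exponent $p$ measures the integrability of the weights as seen from the final target, and $r$ measures it as seen from the intermediate targets.

First, for $p>1$ and $1\le r\le p\le(T+1)r$, we prove that the probability of an error of fixed size is summable against $H^{a-1}$, where
\begin{equation}\label{eq:a}
a=\frac{Tr(p-1)}{(T-1)p+r},
\end{equation}
and we construct examples in which it is at least $cH^{-a}(\log H)^{-3}$ for all $H\ge2$.
In these examples the particles never move, the exact weights are bounded, and the test function is an indicator. The slow decay is caused by the noise in the weights.

Second, we deduce that the assumptions guarantee a.s.\ convergence exactly when
\begin{equation}\label{eq:region}
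p\ge2\qquad\text{and}\qquad\frac{T+1}{p}+\frac{T-1}{r}\le T .
\end{equation}
The critical value of $p$ rises from $2$ to $T+1$ as $r$ falls from $2$ to $1$.
At $r=1$ our assumption is an $L\log L$ condition. For $T\ge4$ we show that the logarithm cannot be replaced by any function of smaller order, however large $p$ is.

Finally, for $T=2$ we characterise the a.s.\ convergence of unnormalised estimates of non-negative functions in every model.
The product of the two weights, which is absent from the asymptotic variance, returns with the exponent $3/2$.
This gives an example with Gaussian targets and log-normal noise in which a bounded estimator obeys the central limit theorem (CLT) and almost surely diverges.

\subsection{Connections to previous work}

For integrable i.i.d.\ variables and $p>1$, the series $\sum_HH^{p-2}\Pb(|H^{-1}\sum_{j\le H}X_j-\E X_1|>\eps)$ converges for all $\eps>0$ if and only if $\E|X_1|^p<\infty$.
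This is due to Hsu and Robbins \cite{hsu} and Erd\H{o}s \cite{erdos} for $p=2$, and to Baum and Katz \cite{baum} in general.
It corresponds to $T=1$ in \eqref{eq:a}.

For SMC, a.s.\ convergence is known for bounded weights \cite{crisan}, for weights with uniformly bounded conditional fourth moments \cite{mbalawata}, and for weights with uniformly bounded conditional moments of order $2+\delta$ \cite[Theorem~3.5]{rj}.
These results concern bounded test functions, and their assumptions imply ours with $p=r=2$.
Unbounded test functions are treated in \cite{hu} for a modified algorithm.
General CLTs appear in \cite{chopin,cappe,douc,rj}. Chan and Lai \cite{chan} prove a CLT for particle filters assuming only that the final asymptotic variance is finite.
Golowich et al.\ \cite{golowich} allow heavy-tailed errors in the intermediate targets and bound the total variation error of a sampled particle.
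We are not aware of earlier deviation exponents or moment thresholds of the form \eqref{eq:a} or \eqref{eq:region}.

Our proofs use the standard martingale of unnormalised estimates \cite{delmoral,chan}.
They also truncate importance weights and measure the loss under the target, as in \cite{chatterjee}.
The $L\log L$ condition is analogous to that of Kesten and Stigum \cite{kesten}, and the examples iterate the familiar principle that a heavy-tailed sum is made large by one term.
The additional difficulty here is that one large weight changes the size of every later fluctuation.

Section~\ref{sec:setup} defines the algorithm and the assumptions.
Section~\ref{sec:results} states the convergence results, and Section~\ref{sec:limits} constructs the examples that show their sharpness.
The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Structure of the method}\label{sec:setup}

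\subsection{Random weights}

We use the setting of \cite{rj}.
A \emph{model} consists of measurable spaces $\mathcal C_0,\dots,\mathcal C_T$, a distribution $\pi_0$ on $\mathcal C_0$, and Markov kernels $\bar k_t$ from $\mathcal C_{t-1}$ to $\mathcal C_t\times(0,\infty)$ that produce a state and a weight.
Write $\E_{\tilde\pi_t}$ for expectation when $C_{t-1}\sim\pi_{t-1}$ and $(C_t,W_t)\sim\bar k_t(C_{t-1},\cdot)$.
We assume that $z_t=\E_{\tilde\pi_t}[W_t]$ is finite. The normalised weight and the next target are
\[
V_t=W_t/z_t,\qquad \pi_t(f)=\E_{\tilde\pi_t}[V_tf(C_t)].
\]
The exact weight, of which $W_t$ is an unbiased estimate, is $\E_{\tilde\pi_t}[W_t\mid C_t]$.

\begin{alg}[Random-weight SMC]
Set $\eta_0^H=\pi_0$. For $t=1,\dots,T$, perform the following steps.
\begin{enumerate}
\item Selection: draw $H$ parents independently from $\eta_{t-1}^H$.
\item Mutation and correction: apply $\bar k_t$ independently to the parents to obtain $(C_t^j,W_t^j)_{j\le H}$, and set $\eta_t^H=\sum_jW_t^j\delta_{C_t^j}/\sum_jW_t^j$.
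\end{enumerate}
\end{alg}

The estimator of $\pi_T(\phi)$ is $\eta_T^H(\phi)$. We also use
\[
G_t=\prod_{l=1}^t\Big(\frac1H\sum_{j=1}^HV_l^j\Big),\qquad\gamma_t^H=G_t\,\eta_t^H,\qquad G_0=1 .
\]
Here $G_t$ is the usual estimate of the normalising constant divided by its true value, and $\gamma_t^H(f)$ is the unnormalised estimate of $\pi_t(f)$.
As in \cite{rj}, runs with different $H$ are independent.
By the two Borel--Cantelli lemmas, a.s.\ convergence is then equivalent to the summability over $H$ of the probability of an error larger than $\eps$, for every $\eps>0$.
Our convergence results hold for any other coupling of the runs as well.

\subsection{Notation and moment conditions}\label{sec:notation}

Let $Q_tf(c)=\E_{\bar k_t(c,\cdot)}[V_tf(C_t)]$ and $Q_{l+1:t}=Q_{l+1}\cdots Q_t$, with $Q_{t+1:t}$ the identity.
For $1\le l\le t$ define
\[
\xi_{l,t}(f)=V_l\,Q_{l+1:t}f(C_l),
\]
the expected contribution of a particle at step $l$ to $\pi_t(f)$.
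For $\phi\in L^1(\pi_T)$ put $\bar\phi=\phi-\pi_T(\phi)$.
The asymptotic variance of $\eta_T^H(\phi)$ is \cite{chopin,rj}
\begin{equation}\label{eq:var}
\Sigma_T(\phi)=\sum_{l=1}^T\E_{\tilde\pi_l}\big[\xi_{l,T}(\bar\phi)^2\big].
\end{equation}
For $p,r>1$, our conditions on the final and the intermediate targets are
\begin{align*}
(\mathrm F_p)&\qquad\E_{\tilde\pi_l}\big[\xi_{l,T}(|\bar\phi|)^p\big]<\infty\quad\text{for }1\le l\le T,\\
(\mathrm I_r)&\qquad\E_{\tilde\pi_l}\big[\xi_{l,t}(1)^r\big]<\infty\quad\text{for }1\le l\le t<T.
\end{align*}
We define $(\mathrm I_1)$ by using the function $x\log^+x$ in place of $x^r$.
Both conditions become weaker when the exponent decreases, and neither requires uniformity in the state.
Throughout, $c$ and $K$ are positive constants that do not depend on $H$ and may change from line to line. We write $\E[X;A]=\E[X\one_A]$.

\section{Convergence results}\label{sec:results}

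\subsection{Central limit theorem}

The CLT places no condition on the intermediate targets.
This is Theorem~1 of \cite{chan} in the case of particle filters, and we include the short argument for our setting in the appendix.

\begin{prop}[Central Limit Theorem]\label{prop:clt}
If $\phi\in L^1(\pi_T)$ and $\Sigma_T(\phi)<\infty$, then $\sqrt H\,\eta_T^H(\bar\phi)$ converges in distribution to $\mathcal N(0,\Sigma_T(\phi))$.
In particular, this holds under $(\mathrm F_2)$.
\end{prop}

\subsection{Deviation probabilities and almost sure convergence}

The probability of a large error does depend on the intermediate targets.

\begin{thm}[Deviation Exponent]\label{thm:upper}
Let $T\ge1$, $p>1$ and $1\le r\le p\le(T+1)r$, and define $a$ by \eqref{eq:a}.
If $\phi\in L^1(\pi_T)$ and $(\mathrm F_p)$ and $(\mathrm I_r)$ hold, then for every $\eps>0$
\[
\sum_{H\ge1}H^{a-1}\,\Pb\big(|\eta_T^H(\phi)-\pi_T(\phi)|>\eps\big)<\infty .
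\]
\end{thm}

Theorem~\ref{thm:lower} below shows that $a$ cannot be increased.
The inequality $a\ge1$ is the second condition in \eqref{eq:region}, and the two theorems together give the following result.

\begin{thm}[Almost Sure Convergence]\label{thm:as}
Let $T\ge1$, $p>1$ and $r\ge1$. The following statements are equivalent.
\begin{enumerate}
\item For every $T$-step model and every $\phi\in L^1(\pi_T)$ that satisfy $(\mathrm F_p)$ and $(\mathrm I_r)$, we have $\eta_T^H(\phi)\to\pi_T(\phi)$ a.s.
\item The exponents satisfy \eqref{eq:region}.
\end{enumerate}
\end{thm}

If $\phi$ is bounded and $\sup_c\E_{\bar k_l(c,\cdot)}[V_l^2]<\infty$ for all $l$, then $\xi_{l,t}(1)\le KV_l$ and we may take $p=r=2$.
Hence \cite[Theorem~3.5]{rj} holds with $\delta=0$; the estimator after a final resampling is covered by Hoeffding's inequality.
The main content of Theorem~\ref{thm:as} is the range $r<2$, where the intermediate estimates need not converge a.s.
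The final estimate still converges if
\[
p\ge\frac{r(T+1)}{T(r-1)+1}.
\]
For $1<r<2$, this threshold increases with $T$ to the conjugate exponent $r/(r-1)$. For $r=1$ it is $T+1$.

\subsection{Effect of products of weights: two-step algorithms}

For $T=2$ we can decide convergence in each model.
Let $\E_0$ denote expectation along one path without resampling, so that $C_0\sim\pi_0$ and $(C_t,W_t)\sim\bar k_t(C_{t-1},\cdot)$.

\begin{thm}[Two-Step Criterion]\label{thm:two}
Let $T=2$ and $0\le f\in L^1(\pi_2)$. Then $\gamma_2^H(f)\to\pi_2(f)$ a.s.\ if and only if
\begin{equation}\label{eq:three}
\E_{\tilde\pi_1}\big[\xi_{1,2}(f)^2\big]+\E_{\tilde\pi_2}\big[\xi_{2,2}(f)^2\big]+\E_0\big[(V_1V_2f(C_2))^{3/2}\big]<\infty .
\end{equation}
If \eqref{eq:three} fails, then a.s.\ there are infinitely many $H$ for which the children of a single particle of step~$1$ account for more than two thirds of $\gamma_2^H(f)$.
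\end{thm}

The first two terms are of the kind that appears in \eqref{eq:var}.
Without resampling, the criterion would be a second moment of $V_1V_2f(C_2)$, by \cite{hsu,erdos}.
Resampling lowers this exponent to $3/2$.

\begin{examp}[Gaussian targets with log-normal noise]\label{ex:gauss}
As in \cite[Example~3.3]{rj}, let the particles keep their positions.
Take $\pi_0=\pi_2=\mathcal N(0,1)$ and $\pi_1=\mathcal N(0,9)$. At position $x$, let
\[
V_1=\tfrac13e^{4x^2/9}\,U_1,\qquad V_2=3e^{-4x^2/9}\,U_2,
\]
where $U_1,U_2$ are conditionally independent log-normal variables of mean one and $\log U_l$ has variance $\sigma_l^2=4lx^2/9$.
Then $\E[U_l^q\mid x]=e^{q(q-1)\sigma_l^2/2}$.
For $f=1$ and $X\sim\mathcal N(0,1)$, the three terms of \eqref{eq:three} are
\[
\E e^{4X^2/9}=3,\qquad3\,\E e^{4X^2/9}=9,\qquad\E e^{X^2/2}=\infty .
\]
Let $\phi(x)=\operatorname{sign}(x)$. By Proposition~\ref{prop:clt}, $\sqrt H\,\eta_2^H(\phi)$ converges in distribution to $\mathcal N(0,12)$.
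Children of the same particle have the same sign, so Theorem~\ref{thm:two} shows that a.s.\ $|\eta_2^H(\phi)|>1/3$ infinitely often.
\end{examp}

\section{Limits of the convergence results}\label{sec:limits}

The idea behind the examples is as follows.
A particle whose weight is much larger than $H$ takes over the population, and few particles remain in the region that matters for $\pi_T$.
Its descendants then have about $H$ attempts to produce another large weight.
After several such events, the remaining particles can be outweighed at the last step.
The CLT does not register this, because the probability of the first event tends to zero.

We use one elementary estimate repeatedly.
Given the past, the $H$ weighted particles of a step are i.i.d.
Let $A'\subset A$ be sets of outcomes for one particle, and let $\mathcal E$ be a symmetric event concerning $H-1$ particles.
Consider the event that exactly one particle is in $A$, that this particle is in $A'$, and that the others satisfy $\mathcal E$.
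Summing over the index of the exceptional particle shows that its conditional probability is at least
\begin{equation}\label{eq:one}
H\,\Pb(A')\big(1-H\,\Pb(A)-\Pb(\mathcal E^c)\big).
\end{equation}
Unless stated otherwise, we take $A'=A$.

\subsection{Sharpness of the exponent}

For $p>1$ and $1\le r\le p$, define
\begin{equation}\label{eq:par}
d=\frac{p-r}{(T-1)p+r},\qquad\theta=1-(T-1)d,\qquad b=(r-1)(1+d).
\end{equation}
Direct substitution gives $d\ge0$, $\theta>0$, and
\begin{equation}\label{eq:id}
a=(p-1)\theta=b+Td,\qquad Td\le1\iff p\le(T+1)r .
\end{equation}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $T\ge1$, $p>1$ and $1\le r\le p$.
There are a model on a countable space and an indicator function $\phi$ that satisfy $(\mathrm F_p)$ and $(\mathrm I_r)$, such that
\[
\Pb\big(|\eta_T^H(\phi)-\pi_T(\phi)|\ge\tfrac14\big)\ge\frac{c}{H^a(\log H)^3}\qquad\text{for all }H\ge2 .
\]
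The kernels do not move the particles, and the exact weights are at most $1$.
\end{thm}

\begin{proof}
The states are $0,1,2,\dots$. For $k\ge1$ put
\[
N_k=2^k,\qquad M_k=64N_k^{1+d},\qquad\pi_0(k)=\frac{N_k^{-b}}{4k^3},
\]
and give the remaining mass, which exceeds $1/2$, to state $0$.
In state $0$ all weights equal $1$.
In state $k\ge1$, a particle draws at each step $l$ a fresh noise variable $U_l$, equal to $(1+M_k)/2$ with probability $1/M_k$ and to $1/2$ otherwise.
Its weights are
\[
W_l=U_l\quad(l<T),\qquad W_T=N_k^{-Td}\,U_T .
\]
The noise has mean one. Hence $z_l=1$ and $\pi_l=\pi_0$ for $l<T$, and $1/2\le z_T\le1$.
For $\phi=\one_{\{0\}}$ we have $\pi_T(\phi)\ge1/2$.

\emph{Moments.}
State $0$ makes a bounded contribution to all moments. In state $k\ge1$ we have $\xi_{l,t}(1)=U_l$ for $t<T$, and $\xi_{l,T}(|\bar\phi|)\le2N_k^{-Td}U_l$.
Since $U_l\le M_k$, we also have $\E U_l^q\le M_k^{q-1}$ for $q\ge1$ and $\E[U_l\log^+U_l]\le\log M_k\le Kk$.
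So $(\mathrm I_r)$ follows from the definition of $b$.
Condition $(\mathrm F_p)$ follows because, by \eqref{eq:id}, the power of $N_k$ in $\pi_0(k)N_k^{-Tdp}M_k^{p-1}$ is $(p-1)\theta-Td-b=0$.

\emph{Deviation.}
Given $H\ge2$, choose $k$ with $H\le N_k<2H$, and write $N=N_k$, $M=M_k$.
Call a particle heavy if it is in state $k$ and its noise takes the larger value.
Let $E_l$ be the event that at step $l$ exactly one particle is heavy, the others have total weight at most $8H$, and at most $8H\eta_{l-1}^H(0)$ of them are in state $0$.
Every weight has conditional mean at most one, so \eqref{eq:one} and Markov's inequality give
\[
\Pb(E_l\mid\text{past})\ge\frac{H\eta_{l-1}^H(k)}{M}\Big(1-\frac1{64}-\frac18-\frac18\Big)\ge\frac{H\eta_{l-1}^H(k)}{2M}.
\]
On $E_l$ with $l<T$, the heavy particle has weight at least $M/2\ge32H$. Therefore
\[
\eta_l^H(k)\ge\frac12,\qquad\eta_l^H(0)\le\frac{16H}{M}\,\eta_{l-1}^H(0)\le\frac{N^{-d}}4\,\eta_{l-1}^H(0).
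\]
On $E_T$, the second bound holds with an extra factor $N^{Td}$.
Thus $\eta_T^H(\phi)\le4^{-T}\le1/4$ on $E_1\cap\dots\cap E_T$.
The probability of this intersection is at least
\[
\pi_0(k)\Big(\frac{H}{4M}\Big)^T\ge c\,k^{-3}N^{-b-Td}\ge c\,H^{-a}(\log H)^{-3}.\qedhere
\]
\end{proof}

For $T\ge2$, $p=2$ and any $r<2$, we have $a<1$.
The estimator then satisfies the CLT and fails to converge a.s., and its mean squared error is not $O(1/H)$.
For $p=2$ and $r=1$ the exponent is $T/(2T-1)$.
With the exact weights, the same algorithm converges a.s.
On the other hand, recording the noise in the state gives examples with non-random, unbounded weights.

The examples with $a<1$ and $p\ge2$, like Example~\ref{ex:gauss}, violate $(\mathrm I_2)$.
They therefore satisfy the conclusion of the CLT for $\eta_T^H(\phi)$ in \cite[Theorem~3.2]{rj}, but not its hypotheses.
This cannot be avoided: for bounded $\phi$, those hypotheses imply $(\mathrm F_2)$ and $(\mathrm I_2)$, and hence a.s.\ convergence.

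\subsection{The role of the logarithmic moment}

The first moment of $\xi_{l,t}(1)$ is always one, so one might hope to drop $(\mathrm I_1)$ when $p$ is large.
This is impossible for $T\ge4$.

\begin{thm}[Sharpness of $L\log L$]\label{thm:log}
Let $T\ge4$, and let $\psi\ge0$ be non-decreasing with $\psi(x)=o(\log x)$ as $x\to\infty$.
There are a model and an indicator function $\phi$ with the following properties.
All $\xi_{l,T}(1)$ are bounded, and $\E_{\tilde\pi_l}[\xi_{l,t}(1)\psi(\xi_{l,t}(1))]<\infty$ for $l\le t<T$.
Moreover $\pi_T(\phi)\ge1/4$, but a.s.\ $\eta_T^H(\phi)=0$ for infinitely many $H$.
\end{thm}

\begin{proof}
It suffices to treat $T=4$, since we can prepend steps with unit weights on a one-point space and let the next kernel draw the initial state.
Choose integers $N_k$ so that $N_{k+1}>N_k^2$ and so that $\eps_k=1/\log N_k$ satisfies $\eps_k\le2^{-k-1}$ and $\eps_k\psi(8N_k^2)\le2^{-k}$.
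Put $\pi_0(k)=\eps_kN_k^{-2}$ for $k\ge1$, and give the remaining mass to state $0$.
A particle in state $0$ stays there with unit weights, and $\phi=\one_{\{0\}}$.

A particle that starts in state $k\ge1$ moves only at step $2$, when it goes to one of two new states $k',k''$ with equal probability.
With $N=N_k$, its weights are as follows.
\begin{enumerate}
\item $W_1=N^2$.
\item In state $k'$, $W_2=(Y/N)^4$, where $Y=\min(1/U,N^{4/3})$ and $U$ is uniform on $(0,1)$. In state $k''$, $W_2=1/N$.
\item In state $k''$, $W_3=N^2$ with probability $1/N$. In all other cases $W_3=1$.
\item $W_4=N^{-2}$.
\end{enumerate}

\emph{Moments.}
Since $\E Y^4\le\frac43N^4$, a path from $k$ has $\E W_2\le1$ and $\E[W_2W_3]\le2$.
Such paths therefore contribute at most $2\eps_k$ to $z_1\cdots z_t=\E_0[W_1\cdots W_t]$, and this product lies in $[1/2,2]$.
In particular $\pi_4(\phi)\ge1/4$, and $\xi_{l,t}(1)\le4W_l\,\E_0[W_{l+1}\cdots W_t\mid C_l]$.
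On paths from $k$, this bound is at most $8N_k^2$ for $t\le3$ and at most $8$ for $t=4$. In state $0$ it equals $4$.
The moments in the statement are thus at most $\psi(4)+4\sum_k\eps_k\psi(8N_k^2)<\infty$.

\emph{Deviation.}
Let $k$ be large, $2N\le H\le N^{5/4}$, and $u=H/N$.
We specify one event for each step and bound its probability given the previous ones, using \eqref{eq:one} and Markov's inequality.

At step $1$, with probability at least $\eps_kH/(2N^2)$, exactly one particle is in state $k$ and the others have total weight at most $8H$.
Then $1-\eta_1^H(k)\le8H/N^2\le1/3$.

At step $2$, each of the states $k',k''$ therefore has probability in $[1/3,1/2]$.
Let $A$ be the outcome ``state $k'$ and $Y\ge H$'', and let $A'$ require $Y\le2H$ in addition.
Then $H\Pb(A)\le1/2$ and $H\Pb(A')\ge1/6$.
Particles in state $k'$ with $Y<H$ have expected total weight at most $HN^{-4}\E[Y^4;Y<H]\le u^4$.
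Particles outside $\{k',k''\}$ have expected total weight at most $8u^2$.
Let $\mathcal E$ require that these totals are at most $10u^4$ and $80u^2$, and that at least $H/4$ particles are in state $k''$.
With Chebyshev's inequality for the last requirement, $\Pb(\mathcal E^c)\le3/10$, so \eqref{eq:one} is at least $1/30$.
On the resulting event, the total weight lies in $[u^4,107u^4]$ and that of state $k''$ lies in $[u/4,u]$. Hence
\[
u^{-3}/428\le\eta_2^H(k'')\le u^{-3},\qquad\eta_2^H(0)\le80u^{-2}.
\]

At step $3$, let $A$ be the outcome ``state $k''$ and $W_3=N^2$''. Then $H\Pb(A)=u\,\eta_2^H(k'')$ lies in $[u^{-2}/428,1/4]$.
With probability at least $cu^{-2}$, one particle is in $A$ and at most $320Hu^{-2}$ particles are in state $0$.
In that case $\eta_3^H(0)\le320Hu^{-2}N^{-2}=320/H$.

At step $4$, no particle is in state $0$ with probability at least $(1-320/H)^H\ge c$. Altogether,
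\[
\Pb\big(\eta_4^H(\phi)=0\big)\ge c\,\eps_kHN^{-2}u^{-2}=c\,\eps_k/H,
\]
with $c$ independent of $k$.
The sum over $2N_k\le H\le N_k^{5/4}$ is bounded below by a positive constant.
These ranges are disjoint, so the second Borel--Cantelli lemma applies.
\end{proof}

\appendix
\section{Proofs}\label{sec:proofs}

We let every particle carry the states and weights of its ancestors, which does not change the algorithm.
The measures $\eta_t^H,\gamma_t^H$ and the operators $Q_t$ then act on functions $g$ of paths, and we set $\pi_t(g)=\E_0[V_1\cdots V_tg]$.
Conditioning on the path up to step $l$ shows that, for $f\ge0$ on $\mathcal C_t$ and $\psi\ge0$,
\begin{equation}\label{eq:bias}
\pi_t\big(f(C_t)\,\psi(\xi_{l,t}(f))\big)=\E_{\tilde\pi_l}\big[\xi_{l,t}(f)\,\psi(\xi_{l,t}(f))\big].
\end{equation}
Let $\F_l$ be generated by the first $l$ steps, with $\F_0$ trivial, and put
\[
n_l=H/G_l .
\]
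For $g\in L^1(\pi_t)$ define $m_l=\gamma_l^H(Q_{l+1:t}g)$, so that $m_0=\pi_t(g)$ and $m_t=\gamma_t^H(g)$. Then
\begin{equation}\label{eq:mart}
m_{l+1}=\frac1{n_l}\sum_{j=1}^H\big(V_{l+1}Q_{l+2:t}g\big)^j,
\end{equation}
where the superscript denotes evaluation at particle $j$.
Given $\F_l$, the $H$ summands are i.i.d.\ with mean $\eta_l^H(Q_{l+1:t}g)$. Hence $(m_l)$ is a martingale.

\subsection{Deviation probabilities}

Call a function $g\ge0$ of paths up to step $t$ \emph{$x$-regular} if $V_lQ_{l+1:t}g\le x$ for $1\le l\le t$.
If $f\ge0$ and
\[
0\le g\le f(C_t)\,\one\{\max\nolimits_{l\le t}\xi_{l,t}(f)\le x\},
\]
then $g$ is $x$-regular, because $V_lQ_{l+1:t}g\le\xi_{l,t}(f)\one\{\xi_{l,t}(f)\le x\}$.
We first bound the amount by which the estimate of a regular function exceeds a threshold.
We then apply this bound to dyadic classes of paths, once for the normalising constants and once for the final estimate.

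\begin{lem}\label{lem:step}
Let $Y$ be a finite sum of independent variables with values in $[0,\beta]$, let $\mu=\E Y$, and let $0<u\le u'$. Then
\[
\E(Y-3u')^+\le(\mu-u)^++3\min(\mu,u)\,e^{-u'/\beta}.
\]
\end{lem}

\begin{proof}
Write $Y=\sum_jX_j$ and suppose first that $\mu\le u$.
By convexity, $\E e^{Y/\beta}\le e^{(e-1)\mu/\beta}\le e^{2u'/\beta}$.
Since $X_j$ is independent of $Y-X_j$,
\[
\E[Y;Y>3u']\le\sum_j\E[X_j]\,\Pb(Y-X_j>3u'-\beta)\le\mu\,\Pb(Y>3u'-\beta)\le\mu\,e^{1-u'/\beta}.
\]
If $\mu>u$, apply this to $(u/\mu)Y$. The remainder $(1-u/\mu)Y$ is non-negative and has mean $\mu-u$.
\end{proof}

\begin{lem}\label{lem:excess}
Let $g$ be $x$-regular, and let $0<u_0\le u_1\le\dots\le u_t$ be constants with $u_0\ge\pi_t(g)$. Then
\[
\E\big(\gamma_t^H(g)-3^tu_t\big)^+\le3^t\sum_{l=0}^{t-1}\E\big[\min(m_l,u_l)\,e^{-n_lu_{l+1}/x}\big].
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:step} to \eqref{eq:mart}, conditionally on $\F_l$, with $\beta=x/n_l$, $u=3^lu_l$ and $u'=3^lu_{l+1}$. This gives
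\[
\E(m_{l+1}-3^{l+1}u_{l+1})^+\le\E(m_l-3^lu_l)^++3^{l+1}\E\big[\min(m_l,u_l)e^{-n_lu_{l+1}/x}\big].
\]
Sum over $l$ and use $m_0\le u_0$.
\end{proof}

For the rest of this subsection, $p$ and $r$ are as in Theorem~\ref{thm:upper}, condition $(\mathrm I_r)$ holds, and $d,\theta,b$ are given by \eqref{eq:par}.
In particular, $Td\le1$.
The indices $s,s'$ run over $1,2,4,8,\dots$.
We use the following elementary bounds, valid for fixed $\alpha\ge0$ and $c,\kappa>0$, uniformly in $s,S\ge1$:
\begin{equation}\label{eq:sums}
\sum_{H\ge s}H^{\alpha-1}e^{-c(H/s)^\kappa}\le Ks^\alpha,\qquad
\sum_{H<2S}H^{\alpha-1}\le\begin{cases}KS^\alpha,&\alpha>0,\\K(1+\log S),&\alpha=0.\end{cases}
\end{equation}
Put $B=10\cdot3^T$ and
\[
\mathcal B_l=\{G_l>BH^{ld}\},\qquad\Delta_l(H)=\E[G_l;\mathcal B_l].
\]

\begin{lem}\label{lem:G}
For $0\le t<T$ we have $\sum_HH^{b-1}\Delta_t(H)<\infty$.
\end{lem}

\begin{proof}
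We use induction on $t$, starting from $\Delta_0=0$. Define
\[
S=\max\{1,\xi_{1,t}(1),\dots,\xi_{t,t}(1)\}^{1/(1+d)},\qquad g_s=\one\{s/2<S\le s\},\qquad q_s=\pi_t(g_s).
\]
By $(\mathrm I_r)$ and \eqref{eq:bias}, $\pi_t(S^b)$ and $\pi_t(\log S)$ are finite. Hence, by \eqref{eq:sums},
\begin{equation}\label{eq:Gmom}
\sum_ss^bq_s<\infty,\qquad\sum_HH^{b-1}\pi_t(S>H/2)<\infty .
\end{equation}
For $s\le H$ let $\sigma_s=q_s+(s/H)^{1/2}$, so that $\sum_{s\le H}\sigma_s\le5$.
Apply Lemma~\ref{lem:excess} to $g_s$, with $x=s^{1+d}$ and $u_l=\sigma_sH^{ld}$.
Outside $\mathcal B_l$,
\[
\frac{n_lu_{l+1}}x=\sigma_s\Big(\frac Hs\Big)^{1+d}\frac{H^{ld}}{G_l}\ge\frac1B\Big(\frac Hs\Big)^{1/2},
\]
and we bound the minimum by $m_l$, which has mean $q_s$.
On $\mathcal B_l$ we bound it by $u_l\le\sigma_sG_l$.
Since $1\le\sum_{s\le H}g_s+\one\{S>H/2\}$, summation over $s$ yields
\[
\E\big(G_t-\tfrac12BH^{td}\big)^+\le\pi_t(S>H/2)+K\sum_{s\le H}q_se^{-(H/s)^{1/2}/B}+K\sum_{l<t}\Delta_l(H).
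\]
The right side is summable against $H^{b-1}$, by \eqref{eq:sums}, \eqref{eq:Gmom} and the induction hypothesis.
The left side is at least $\Delta_t(H)/2$.
\end{proof}

Call a sequence of events $(A_H)$ \emph{negligible} if $\sum_HH^{a-1}\Pb(A_H)<\infty$.

\begin{lem}\label{lem:reg}
If $g$ is an $x$-regular function of paths up to step $T$, then the events $\{|\gamma_T^H(g)-\pi_T(g)|>\eps\}$ are negligible for every $\eps>0$.
\end{lem}

\begin{proof}
On this event there is a first $l<T$ with $|m_{l+1}-m_l|>\eps/T$, and for this $l$ we have $m_l\le m_0+\eps$.
Given $\F_l$, the variable $m_{l+1}$ is a sum of independent terms in $[0,x/n_l]$, with variance at most $m_lx/n_l$.
By Bernstein's inequality, the probability of the event is at most $2\sum_{l<T}\E e^{-cn_l}$.
Outside $\mathcal B_l$ we have $n_l\ge H^{1-ld}/B\ge H^\theta/B$. On $\mathcal B_l$ we use $e^{-cn_l}\le G_l/(cH)$. Thus
\[
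\E e^{-cn_l}\le e^{-cH^\theta/B}+\Delta_l(H)/(cH).
\]
Since $a-1\le b$ by \eqref{eq:id}, Lemma~\ref{lem:G} completes the proof.
\end{proof}

\begin{lem}\label{lem:main}
Let $f\ge0$ satisfy $\E_{\tilde\pi_l}[\xi_{l,T}(f)^p]<\infty$ for $1\le l\le T$.
Then the events $\{|\gamma_T^H(f)-\pi_T(f)|>3\eps\}$ are negligible for every $\eps>0$.
\end{lem}

\begin{proof}
This time define
\[
S=\max\{1,\xi_{1,T}(f),\dots,\xi_{T,T}(f)\}^{1/\theta},\qquad g_s=f\,\one\{s/2<S\le s\},\qquad q_s=\pi_T(g_s).
\]
As $a/\theta=p-1$, identity \eqref{eq:bias} gives $\pi_T(fS^a)<\infty$. Hence
\begin{equation}\label{eq:fmom}
\sum_ss^aq_s<\infty,\qquad\sum_HH^{a-1}\pi_T(f\one\{S>H/2\})<\infty .
\end{equation}

\emph{Thresholds.} Put $\kappa=\theta/2$ and
\[
e_s=\sum_{s'\ge s}(s/s')^\kappa(s')^aq_{s'},\qquad\sigma_s=e_s+\delta\,(s/H)^\kappa .
\]
Then $\sum_se_s<\infty$, $e_s\ge s^aq_s\ge s^{Td}q_s$, and $\sigma_{2s}\le2^\kappa\sigma_s$.
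Choose a power of two $s_0$ and a number $\delta>0$, both independent of $H$, such that
\[
\sum_{s>s_0}q_s\le\eps,\qquad\sum_{s_0<s\le H}\sigma_s\le3^{-T}\eps\quad\text{for all }H .
\]
For $s_0<s\le H$, apply Lemma~\ref{lem:excess} to $g_s$ with
\[
x=s^\theta,\qquad u_l=\sigma_s\,s^{-(T-l)d}.
\]
This is allowed because $u_0\ge q_s$, and the last threshold is $u_T=\sigma_s$.
Fix $l<T$ and write
\[
y_s=u_{l+1}/x=\sigma_s\,s^{-(1-ld)}.
\]
Note that $1-ld\ge\theta=2\kappa$.

\emph{Contribution outside $\mathcal B_l$.} Here
\[
n_ly_s\ge\frac\delta B\Big(\frac Hs\Big)^{1-ld-\kappa}\ge\frac\delta B\Big(\frac Hs\Big)^\kappa .
\]
Bounding the minimum in Lemma~\ref{lem:excess} by $m_l$, we obtain an expectation of at most $q_se^{-c(H/s)^\kappa}$.

\emph{Contribution on $\mathcal B_l$.}
Here we bound the minimum by $u_l=y_ss^{1-Td}\le y_sH^{1-Td}$.
Since $y_{2s}\le2^{-\kappa}y_s$, each interval $[2^i,2^{i+1})$ contains at most $1+1/\kappa$ of the numbers $n_ly_s$. Therefore
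\[
\sum_sn_ly_se^{-n_ly_s}\le(1+1/\kappa)\sum_{i\in\mathbb Z}2^{i+1}e^{-2^i}\le K .
\]
It follows that all classes together contribute at most $\E[KH^{1-Td}/n_l;\mathcal B_l]=KH^{-Td}\Delta_l(H)$.

\emph{Conclusion.}
We have $f\one\{S>s_0\}\le\sum_{s_0<s\le H}g_s+f\one\{S>H/2\}$. The preceding bounds give
\begin{multline*}
\E\big(\gamma_T^H(f\one\{S>s_0\})-\eps\big)^+\\
\le\pi_T(f\one\{S>H/2\})+K\sum_{s\le H}q_se^{-c(H/s)^\kappa}+KH^{-Td}\sum_{l<T}\Delta_l(H).
\end{multline*}
The first two terms are summable against $H^{a-1}$ by \eqref{eq:sums} and \eqref{eq:fmom}.
So is the third, by Lemma~\ref{lem:G} and $a-Td=b$.
By Markov's inequality, the events $\{\gamma_T^H(f\one\{S>s_0\})>2\eps\}$ are negligible.
Also $\pi_T(f\one\{S>s_0\})\le\eps$.
The remaining function $f\one\{S\le s_0\}$ is $s_0^\theta$-regular, and Lemma~\ref{lem:reg} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
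Apply Lemma~\ref{lem:main} to the positive and negative parts of $\bar\phi$. It shows that the events $\{|\gamma_T^H(\bar\phi)|>\eps/2\}$ are negligible.
Next, let $g=\one\{\max_l\xi_{l,T}(1)\le x\}$, with $x$ so large that $\pi_T(g)\ge3/4$.
Since $G_T\ge\gamma_T^H(g)$, Lemma~\ref{lem:reg} shows that the events $\{G_T<1/2\}$ are negligible.
The result follows from $\eta_T^H(\bar\phi)=\gamma_T^H(\bar\phi)/G_T$.
\end{proof}

\subsection{Almost sure convergence}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Suppose that \eqref{eq:region} holds. It continues to hold when we replace $r$ by $\min(r,2)$ and $p$ by $\min(p,T+1)$.
Then $r\le p\le(T+1)r$ and $a\ge1$, so Theorem~\ref{thm:upper} gives a.s.\ convergence.

If $p\ge2$ and the second condition in \eqref{eq:region} fails, then $r<2\le p$ and $a<1$. The probabilities in Theorem~\ref{thm:lower} are then not summable.
If $p<2$, take the one-step model of Theorem~\ref{thm:lower}, whose exponent is $p-1<1$.
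Precede it by $T-1$ steps with unit weights on a one-point space, and let the last kernel draw the initial state as well.
This model satisfies $(\mathrm F_p)$ and every $(\mathrm I_r)$, and its estimator does not converge a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By scaling, assume $\pi_2(f)\le1$. Write $n=n_1=H^2/\sum_jV_1^j$ and
\[
\zeta=V_2f(C_2),\qquad y=\xi_{1,2}(f)=V_1\E_0[\zeta\mid C_1],\qquad R=\max\big(\zeta,\sqrt{V_1\zeta}\big).
\]
Condition \eqref{eq:three} is equivalent to
\begin{equation}\label{eq:R}
\E_0[y^2]+\E_0[V_1\zeta R]<\infty .
\end{equation}

\emph{Sufficiency.}
By the Hsu--Robbins theorem, the deviation probabilities of $m_1=H^{-1}\sum_jy^j$ are summable. In particular, so are the probabilities $\Pb(m_1>2)$.
Given $\F_1$, the variable $m_2$ is a sum of $H$ independent copies of $X=\zeta/n$. Put
\[
\omega_H=H\,\E[X\min(1,X)^2\mid\F_1].
\]
The sum of the terms $X\one\{X>1\}$ has conditional mean at most $\omega_H$.
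By the Cauchy--Schwarz inequality, the sum of the terms $X\one\{X\le1\}$ has conditional variance at most $(m_1\omega_H)^{1/2}$. Its fourth central moment is thus at most $3m_1\omega_H+16\omega_H$.
Markov's inequality, applied to each of the two centred sums, gives
\[
\Pb(|m_2-m_1|>\eps,\ m_1\le2)\le K\,\E\omega_H .
\]
Summing over the parent and using exchangeability, we find
\[
\E\omega_H=\E_0\Big[V_1\zeta\,\min\big(1,\zeta(V_1+Z)/H^2\big)^2\Big],
\]
where $Z$ is an independent sum of $H-1$ independent copies of $V_1$.
For fixed $x\ge0$, we have $\min(1,xZ/H^2)\le\sum_{j\ge2}\min(1,xV_1^j/H^2)$. Expanding the square and using $\E_0V_1=1$ gives
\[
\E\min(1,xZ/H^2)^2\le H\,\E_0\min(1,xV_1/H^2)^2+\min(1,x/H)^2 .
\]
For all $w\ge0$,
\[
\sum_H\min(1,w/H^2)^2\le K\sqrt w,\qquad\sum_H\big\{H\min(1,w/H^2)^2+\min(1,w/H)^2\big\}\le Kw .
\]
Separating the contributions of $V_1$ and $Z$, we obtain $\sum_H\E\omega_H\le K\,\E_0[V_1\zeta(\sqrt{V_1\zeta}+\zeta)]<\infty$.

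\emph{Necessity.}
Let $M_j$ be the contribution to $\gamma_2^H(f)$ from the children of particle $j$, and let
\[
D_j=\Big\{M_j>8,\ \sum\nolimits_{i\ne j}M_i\le4\Big\}.
\]
These events are disjoint. On $D_j$ we have $\gamma_2^H(f)>8$ and $M_j>\frac23\gamma_2^H(f)$.
By the second Borel--Cantelli lemma, both remaining claims follow if we show that $\sum_HH\,\Pb(D_1)<\infty$ implies \eqref{eq:R}.

Let $\Gamma$ be the event that $H/2\le\sum_{j\ge2}V_1^j\le2H$ and $\sum_{j\ge2}y^j\le2H$.
It is independent of particle $1$, and by the weak law of large numbers $\Pb(\Gamma)\ge1/2$ for all $H\ge H_0$, say.
On $\Gamma$, the conditional mean of $M'=\sum_{j\ge2}M_j$ given $\F_1$ is at most $2$, so $\Pb(M'>4\mid\F_1)\le1/2$.
Given also the number of children of particle $1$, the variables $M_1$ and $M'$ are independent. The first is stochastically increasing in that number, and the second is stochastically decreasing.
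An increasing and a decreasing function of one random variable have non-positive covariance. Hence
\begin{equation}\label{eq:D}
\Pb(D_1\mid\F_1)\ge\tfrac12\,\Pb(M_1>8\mid\F_1)\qquad\text{on }\Gamma .
\end{equation}

Now fix particle $1$, with weight $v$ and value $y$, and let $\E_1$ denote expectation over one of its children.
On $\Gamma$, the contribution $\zeta/n$ of a child is within a factor $2$ of $\zeta/H+v\zeta/H^2$.
It therefore exceeds $8$ if $R>16H$, and it is at most $x_0=2(64+64^2)$ if $R\le64H$.
For $I\subset[0,64H]$, let $Y_I$ be the part of $M_1$ due to children with $R\in I$.
Given $\F_1$, this is a sum of $H$ i.i.d.\ terms in $[0,x_0]$, with total mean
\[
\lambda_I=v\,\E_1[\zeta;R\in I]/H\le y/H
\]
and second moment at most $\lambda_I^2+x_0\lambda_I$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Pb(Y_I>\lambda_I/2\mid\F_1)\ge\frac{\lambda_I}{4(\lambda_I+x_0)} .
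\end{equation}
The event on the left implies $M_1>8$ in two cases:
\begin{enumerate}
\item[(i)] $I=(16H,32H]$;
\item[(ii)] $I=[0,y)$, provided $H\ge y/64$ and $\lambda_I\ge16$.
\end{enumerate}
Let $\rho_H$ be the larger of the applicable right sides of \eqref{eq:PZ}, and put $J=\sum_{H\ge H_0}H\rho_H$.
These quantities depend only on particle $1$, so \eqref{eq:D} gives $\E J\le4\sum_HH\,\Pb(D_1)<\infty$.

Put $L=\max(32H_0,y)$. For $H\ge L/32$ we have $\lambda_I\le32$, and case (i) gives $H\rho_H\ge cv\,\E_1[\zeta;16H<R\le32H]$.
For $R\ge L$ there are at least $R/64$ integers in $[R/32,R/16)$. Thus
\begin{equation}\label{eq:J}
J\ge cv\,\E_1[\zeta R;R\ge L].
\end{equation}
We claim that $J\ge cy^2$ whenever $y\ge64H_0$.
If $v\,\E_1[\zeta;R\ge y]\ge y/2$, this follows from \eqref{eq:J}.
Otherwise $\lambda_{[0,y)}\ge y/(2H)$, so case (ii) gives $\rho_H\ge c$ for all $H\in[y/64,y/32]$, and the claim follows again.
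Hence $\E_0[y^2]<\infty$. Finally, \eqref{eq:J} yields $\E_0[V_1\zeta R]\le K\,\E J+\E_0[yL]<\infty$.
\end{proof}

\subsection{Central limit theorem}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
We use two known results.
By \cite[Theorem~3.1]{rj} and its proof, $\eta_l^H(g)\to\pi_l(g)$ for every $g\in L^1(\pi_l)$ and $G_l\to1$, both in probability.
The second is the conditional Lindeberg theorem \cite[Proposition~9.5.12]{cappe}. It concerns row sums of conditionally independent variables whose conditional variance tends to $\sigma^2$ and whose conditional Lindeberg sums tend to zero, in probability. It states that the conditional characteristic function of the centred sum tends to $e^{-\sigma^2u^2/2}$ in probability.

Take $g=\bar\phi$ in \eqref{eq:mart} and write $\xi=\xi_{l,T}(\bar\phi)$.
Given $\F_{l-1}$, the variable $\sqrt H(m_l-m_{l-1})$ is a centred sum of $H$ independent copies of $G_{l-1}H^{-1/2}\xi$.
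The conditional means of $\xi$, $\xi^2$ and $\xi^2\one\{|\xi|>x\}$ are integrals of $\pi_{l-1}$-integrable functions against $\eta_{l-1}^H$. They converge in probability to their values under $\tilde\pi_l$, the first of which is $0$.
Letting $x\to\infty$ verifies the Lindeberg condition, with $\sigma^2=\E_{\tilde\pi_l}[\xi^2]$.
Conditioning successively for $l=T,\dots,1$ shows that $\sqrt H\,m_T$ converges in distribution to $\mathcal N(0,\Sigma_T(\phi))$.
Division by $G_T$ completes the proof.
\end{proof}

\subsection{Final remarks}

The thresholds in Lemmas~\ref{lem:G} and~\ref{lem:main} follow the example of Theorem~\ref{thm:lower}, in which each of the first $T-1$ steps multiplies $G_l$ by about $H^d$. This is why the two exponents agree.
We have not determined the best exponent for $p>(T+1)r$, a range that Theorem~\ref{thm:as} does not need, nor whether $(\mathrm I_1)$ can be dropped for $T=3$.
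For $T\ge3$ our results are sharp over the classes defined by $(\mathrm F_p)$ and $(\mathrm I_r)$, and we do not have a criterion for individual models like that of Theorem~\ref{thm:two}.

\end{document}
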